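# A Diversity Ceiling Decides the Global Stability of Networked Self-Consuming Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models are increasingly retrained on one another's outputs. For general networks of models with different architectures, the existing stability theory is local and gives only sufficient conditions. We give an exact global criterion and show that it is a statement about diversity.

Call an equilibrium *covered* if each model gives every event at least the probability that the synthetic part of its training mixture contributes. For exponential families, and more generally for convex energy-based models, a covered equilibrium attracts every initialization at a rate fixed by the graph and the mixing weights. No bound on misspecification is needed. Conversely, suppose coverage fails by any margin on a strongly connected graph. Then there are exponential families for which the same equilibrium is locally stable but coexists with any finite number of attracting cycles of any periods. After an arbitrarily small change to the real data, these cycles can pass arbitrarily close to any prescribed distributions.

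Coverage holds exactly when every convex measure of output diversity is at most an explicit ceiling determined by the network. We also compute the exact worst-case local convergence rate, and obtain sharp, distinct thresholds on the synthetic fraction for local and global stability.

## 1 Introduction

A model that is retrained on its own samples can degrade [1, 2], and retaining enough real data stabilizes it locally [3]. Deployed models also learn from the samples of other models, whose architectures and real data differ from their own. Wei, Zhang and Zhang [4] model this by maximum-likelihood retraining on a weighted directed graph. They ask when such a network converges, how its topology matters, and how much diversity survives.

Their stability theorem says that a fixed point attracts a small neighborhood if a comparison matrix $\mathbf D$, built from curvature and sensitivity constants, has spectral radius below one. They bound diversity separately, using a graph-smoothing operator, and leave global guarantees open. Other multi-model results concern linear regression [5], sampling error around a common target [6], or two coupled models [7, 8].

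An observer of an ecosystem may know what the models generate and who trains on whom, but will rarely know the architectures. We therefore ask: **which equilibria are guaranteed to be globally stable, whatever architectures produced them?** For unrestricted model classes, even agreement of all models with the true distribution gives no guarantee (Appx. A). We answer the question completely for exponential families and convex energy-based models. Each exponential family converges when retrained alone, so the instabilities we find are caused by the network.

Related work is discussed in Appx. B. Our contributions are as follows.

- **An exact criterion for global stability.** One pointwise inequality between the output densities implies uniqueness and global geometric convergence. On every strongly connected graph it is also necessary for such a guarantee (Sec. 3.1–3.2).
- **Arbitrary finite dynamics when the criterion fails.** Any map on a finite set can then be realized by retraining, with all its cycles attracting. This holds even with identical real data for all models, and with $\rho(\mathbf D)<1$ at the equilibrium (Sec. 3.3).
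- **The exact worst-case local rate.** We compute the supremum of the Jacobian's spectral radius over all exponential families (Sec. 3.4).
- **Equivalence with bounded diversity.** Guaranteed stability holds exactly when the outputs are no more diverse, in Blackwell's order, than the rows of the smoothing operator of [4] (Sec. 4).

## 2 Problem Formulation

There are $K$ models, indexed by $\mathcal V=\{1,\dots,K\}$. Densities and integrals refer to a $\sigma$-finite nonatomic measure on $\mathcal X$, such as Lebesgue measure. Nonatomicity is used only to construct unstable examples. Inequalities between functions hold almost everywhere, and $p(B)=\int_Bp$. A *profile* is a vector $p=(p_1,\dots,p_K)$ of strictly positive probability densities. The real data form a profile $p^{\rm data}$.

**Data flow.** As in [4], $W=(w_{ij})$ is row-stochastic, and $w_{ij}>0$ means that there is an edge $j\to i$. Model $i$ gives weight $\lambda_i>0$ to synthetic data. Put
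$$s_i=\frac{\lambda_i}{1+\lambda_i},\qquad S=\operatorname{diag}(s_i),\qquad A=(a_{ij})=SW .$$
Thus $a_{ij}$ is the fraction of model $i$'s training data that comes from model $j$, and $\rho(A)\le\max_is_i<1$. When the current profile is $p$, model $i$ trains on
$$q_i(p)=(1-s_i)\,p_i^{\rm data}+(Ap)_i. \tag{1}$$

**Definition 2.1 (Architectures).** A *convex architecture* consists of a positive base density $h$, a convex set $\mathcal F$ of bounded functions, and a convex penalty $\Omega:\mathcal F\to\mathbb R$. Its densities are $he^f/Z(f)$, where $f\in\mathcal F$ and $Z(f)=\int he^f$. Its fit $\Pi(q)$ to a density $q$ is the density of a maximizer of
$$\int qf-\log Z(f)-\Omega(f). \tag{2}$$
The architecture is *log-linear* of dimension $d\ge0$ if $\Omega=0$ and $\mathcal F=\{\theta^\top T:\theta\in\mathbb R^d\}$, where $T$ is a bounded feature map with nonsingular covariance.

Convex architectures include maximum-entropy models, kernel exponential families, and energy-based networks with a trainable last layer, with or without weight decay. We assume that the maxima in (2) are attained for the training mixtures that arise. The fitted density is then unique, because $\log Z$ is strictly convex modulo constants.

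**Iterative training loop.** An *ecosystem* assigns an architecture to each model. It evolves by
$$p^{t+1}=\mathcal G(p^t),\qquad \mathcal G_i(p)=\Pi_i(q_i(p)).$$
For $\Omega_i=0$ this is the update rule of [4].

For a log-linear architecture, $\theta\mapsto\mathbb E_\theta T$ is a diffeomorphism onto the interior of the convex hull of the support of $T$ [9, Thm. 3.6]. Since $q_i(p)>0$, the fit always exists and is determined by
$$\int T_i\,p_i^{t+1}=\int T_i\,q_i(p^t). \tag{3}$$
If $w_{ii}=1$, this is an affine contraction of the feature mean, so an isolated model always converges.

**Objectives.** Fix $A$, the real data, and a profile $\bar p$. Sec. 3 determines what can be guaranteed about all ecosystems that have $\bar p$ as an equilibrium. Sec. 4 expresses the answer through the diversity of $\bar p$.

## 3 Convergence & Stability Analysis

### 3.1 Fixed Points and Coverage

**Definition 3.1 (Absolute stability).** A fixed point $\bar p=\mathcal G(\bar p)$ is *globally attracting* if $\mathrm{KL}(p_i^t\|\bar p_i)\to0$ for all $i$ and all initializations in the model classes. A profile is *absolutely stable* if it is globally attracting in every convex ecosystem in which it is a fixed point.

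**Definition 3.2 (Coverage).** A profile $\bar p$ is *covered* if $\bar p\ge A\bar p$, that is,
$$\bar p_i(x)\ \ge\ \frac{\lambda_i}{1+\lambda_i}\sum_jw_{ij}\,\bar p_j(x)\qquad\text{for all } i\text{ and almost every }x. \tag{4}$$

Condition (4) involves neither the architectures nor the real data. By (1), it allows a model to underfit its training mixture at $x$ by as much as the real data contribute at $x$.

**Theorem 3.3 (Exact criterion).** *Let $K\ge2$ and let the graph be strongly connected. For any real data and any profile $\bar p$, the following are equivalent.*

1. *$\bar p$ is covered.*
2. *$\bar p$ is absolutely stable.*
3. *No log-linear ecosystem that fixes $\bar p$ has a second fixed point.*
4. *In every log-linear ecosystem that fixes $\bar p$, all trajectories converge.*

Thm. 3.4 below gives (1)⇒(2), and (2) clearly implies (3) and (4). If (1) fails, Thm. 3.6(a) refutes (3) using one state, and refutes (4) using two states that are swapped.

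### 3.2 Global Convergence under Coverage

Write $\mathbf k(p,\bar p)$ for the vector with entries $\mathrm{KL}(p_i\|\bar p_i)$. It is finite when both profiles belong to the model classes.

**Theorem 3.4 (Global contraction).** *On any graph, let $\bar p$ be a covered fixed point of a convex ecosystem. Every trajectory satisfies, entrywise,*
$$\mathbf k(p^t,\bar p)\ \le\ A^t\,\mathbf k(p^0,\bar p).$$
*In particular, $\bar p$ is the only fixed point.*

The proof is in Appx. C.1. The bound contains no curvature constant, dimension or approximation error. It is the bound that convexity of KL would give if every model reproduced its training mixture exactly.

**Corollary 3.5 (Verifying the criterion).** *Consider a convex ecosystem on any graph, with any weights $\lambda_i$.*

*(a) A fixed point at which all models have the same output is globally attracting.*

*(b) Suppose one trajectory satisfies $p^{t+1}\ge Ap^t$ for all large $t$. Then it converges geometrically in $L^1$, and all trajectories have the same limit.*

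Part (a) applies to the fixed point identified in [4, Prop. 3.2], however far it is from the real data. Part (b) does not assume that a fixed point exists.

### 3.3 Dynamics without Coverage

**Theorem 3.6 (Arbitrary finite dynamics).** *Let $K\ge2$, let the graph be strongly connected, and suppose $\bar p$ is not covered. Let $\tau$ be any map from $\{1,\dots,N\}$ to itself.*

*(a) For any real data, there are log-linear architectures of dimension $N$ and distinct profiles $p^{(1)},\dots,p^{(N)}$, all different from $\bar p$, such that*
$$\mathcal G(\bar p)=\bar p,\qquad \mathcal G\big(p^{(\sigma)}\big)=p^{(\tau(\sigma))}\quad(1\le\sigma\le N).$$
*The point $\bar p$ and the orbit of every cycle of $\tau$ are locally asymptotically stable. The condition $\rho(\mathbf D)<1$ of [4] holds at $\bar p$.*

*(b) Let $P^{(1)},\dots,P^{(N)}$ be any profiles and let $\varepsilon\in(0,1)$. There is a single density $\nu$ such that, for the real data $(1-\varepsilon)p_i^{\rm data}+\varepsilon\nu$, the conclusions of (a) hold with $\|p_i^{(\sigma)}-P_i^{(\sigma)}\|_1\le\varepsilon$ for all $i$ and $\sigma$.*

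The proof is in Appx. C.2–C.3. Uncovered profiles exist for all positive weights $\lambda_i$. Hence, even with the same real data and an arbitrarily small synthetic fraction, individually stable models can cycle forever through nearly disjoint distributions.

The size of the violation does not matter. On an uncovered event, the parents of a model can withdraw more training mass than the model itself assigns to that event. A feature that is very negative there turns this difference into an arbitrarily large term in the likelihood equations. Strong connectivity then passes the effect to all other models.

**Role of the graph.** Let $A^\circ$ keep the entries $a_{ij}$ whose edges lie on directed cycles, and set the other entries to zero.

**Corollary 3.7 (Arbitrary graphs).** *A profile $\bar p$ is globally attracting in every log-linear ecosystem that fixes it if and only if $\bar p\ge A^\circ\bar p$.*

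So a model needs to cover only the data from models that it can itself influence. The proof is in Appx. C.4.

### 3.4 The Exact Local Rate

Let $\mathbf J$ be the Jacobian of $\mathcal G$ at $\bar p$, and define
$$\varrho(\bar p)=\inf_{\pi\in(0,\infty)^K}\ \operatorname*{ess\,sup}_{x}\ \max_{v\in\mathbb R^K\setminus\{0\}}\ \frac{\sum_{i,j}\pi_ia_{ij}\,\bar p_j(x)\,v_iv_j}{\sum_i\pi_i\,\bar p_i(x)\,v_i^2}. \tag{5}$$

**Theorem 3.8 (Worst-case spectral radius).** *Let $K\ge2$ and let the graph be strongly connected. For any real data, the supremum of $\rho(\mathbf J)$ over log-linear ecosystems that fix $\bar p$ equals $\varrho(\bar p)\in(0,\infty]$. One feature per model suffices to approach it.*

**Corollary 3.9 (Sharp thresholds).** *In the same setting, suppose $\bar p_j\le\kappa\bar p_i$ for all $i,j$, and put $s=\max_is_i$.*

*(a) If $s\le1/\kappa$, then $\bar p$ is absolutely stable.*

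*(b) If $s<2\sqrt\kappa/(1+\kappa)$, then $\bar p$ is locally asymptotically stable in every log-linear ecosystem that fixes it.*

*Neither threshold can be increased.*

The proofs are in Appx. C.5, and sharpness is shown in Sec. 5.

## 4 Diversity Analysis

Let $\Lambda=\operatorname{diag}(\lambda_i)$ and $L=I-W$. The smoothing operator of [4] is
$$R=(I+\Lambda L)^{-1}=(I-A)^{-1}(I-S).$$
It is nonnegative and row-stochastic. Models that reproduce their training mixtures exactly converge to $Rp^{\rm data}$.

**Definition 4.1 (Convex diversity).** Let $\Phi:\mathbb R_+^K\to\mathbb R$ be continuous, convex and positively homogeneous of degree one. The associated *diversity* of a profile and *ceiling* of the network are
$$\mathcal D_\Phi(p)=\int\Phi\big(p_1(x),\dots,p_K(x)\big),\qquad \mathcal D_\Phi^{\max}=\sum_{k=1}^K\Phi(R_{1k},\dots,R_{Kk}).$$

Examples are pairwise total variation, squared Hellinger distance and Jensen–Shannon divergence. The ceiling is the diversity that exact learners retain when their real data have disjoint supports.

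**Theorem 4.2 (Stability is bounded diversity).** *The following are equivalent.*

1. *$\bar p$ is covered.*
2. *$\bar p=R\,d$ for some vector $d$ of probability densities.*
3. *$\mathcal D_\Phi(\bar p)\le\mathcal D_\Phi^{\max}$ for every $\Phi$.*

*On a strongly connected graph with $K\ge2$, each is equivalent to absolute stability.*

The proof is in Appx. C.6. Differences in architecture can hold models further apart than any differences in real data could hold exact learners. The guarantee of global stability is lost at exactly that point.

**Corollary 4.3 (Observable consequences).** *Let $\bar p$ be covered.*

*(a) Given one sample from a uniformly chosen model, no classifier identifies the model with probability greater than $\operatorname{tr}(R)/K$.*

*(b) Suppose $W=W^\top$ and $\lambda_i\equiv\lambda$. Let $\mu_2$ be the second smallest eigenvalue of $L$, and put $\bar p_{\rm avg}=K^{-1}\sum_i\bar p_i$. Every square-integrable feature map $\phi$ satisfies*
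$$\frac1K\sum_i\big\|\mathbb E_{\bar p_i}\phi-\mathbb E_{\bar p_{\rm avg}}\phi\big\|^2\ \le\ \frac{\mathbb E_{\bar p_{\rm avg}}\big\|\phi-\mathbb E_{\bar p_{\rm avg}}\phi\big\|^2}{(1+\lambda\mu_2)^2}.$$

The left side in (b) is the output diversity of [4]. The same spectral factor appears there under the assumption that the models match the feature means of their training mixtures. Here it follows from coverage, and both sides can be estimated from generated samples.

## 5 Closed-Form Examples

**Standard topologies.** Take $s_i\equiv s$.

| Graph | Coverage condition | Accuracy ceiling $\operatorname{tr}(R)/K$ |
|---|---|---|
| Isolated models | always holds | $1$ |
| Directed ring | $\bar p_i\ge s\,\bar p_{i-1}$ | $(1-s)/(1-s^K)$ |
| Shared pool, $w_{ij}=1/K$ | $\bar p_i\ge s\,\bar p_{\rm avg}$ | $1-s+s/K$ |

For instance, suppose five models draw 5% of their training data from a shared synthetic pool. If their samples can be attributed with more than 96% accuracy, their profile is not absolutely stable.

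**Two models.** Let $w_{12}=w_{21}=1$. On $[0,1]$, let $\bar p_1$ equal $2\kappa/(1+\kappa)$ on the left half and $2/(1+\kappa)$ on the right half, and let $\bar p_2$ be its mirror image. Coverage is exactly $s\kappa\le1$. The maximum over $v$ in (5) is
$$s\cosh\Big(\tfrac12\log\frac{\pi_1\bar p_2(x)}{\pi_2\bar p_1(x)}\Big).$$
The best choice is $\pi_1=\pi_2$, so $\varrho(\bar p)=s(1+\kappa)/(2\sqrt\kappa)$. By Thms. 3.3 and 3.8, both thresholds in Cor. 3.9 are sharp. For $\kappa=4$, the log-linear ecosystems that fix $\bar p$ behave as follows.

| Synthetic fraction | Behavior of $\bar p$ |
|---|---|
| $s\le1/4$ | always globally attracting |
| $1/4<s<4/5$ | always locally attracting, but arbitrary attracting cycles can coexist with it |
| $s>4/5$ | can be linearly unstable |

## 6 Conclusion

For convex energy-based models on a strongly connected network, the outputs at an equilibrium determine whether global stability can be guaranteed. Up to the diversity ceiling, every such ecosystem converges at a rate set by the graph and the mixing weights. Beyond it, the same outputs are compatible with arbitrary finite dynamics, even when the local stability test is passed.

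## A Limitations and Future Directions

We study exact population updates. The global theorem does not apply to end-to-end training of nonconvex networks, and some restriction of this kind is necessary.

To see this, give every model the real data $p^\star$ and the class $\{p^\star,p\}$, where $p=\frac12p^\star+\frac12p^\star(\cdot\mid E)$. The profile in which all models output $p^\star$ is a covered fixed point. Now $\mathrm{KL}(p^\star\|p)\le\log2$, while $\mathrm{KL}(p\|p^\star)\to\infty$ as $p^\star(E)\to0$. For small $E$ we therefore have $s_i\mathrm{KL}(p\|p^\star)>(1-s_i)\mathrm{KL}(p^\star\|p)$ for all $i$. The profile in which all models output $p$ is then a second fixed point.

Our necessity results are worst-case statements, and a particular ecosystem may converge without coverage. The constructions use features that are large on rare events. It would be useful to know how large a violation of (4) can be tolerated under a given bound on the features.

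## B Related Work

**Self-consuming models.** The closest work is [4], which supplies the dynamics and the operator $R$, and extends the local analysis of [3] to graphs. Vu, Reeves and Wenger [5] give a sufficient condition for convergence of interacting linear regressions. Zhang, Wei and Zhang [7] obtain a unique stable point for two curated models when the real-data fraction is large enough. Gao and Li [8] study a coupled text and image model.

Wu, Zhou and Su [6] give a necessary and sufficient graph condition for a different property: boundedness of statistical risk relative to an oracle, when all models estimate a common target. The instability in Thm. 3.6 involves no sampling error, and it occurs although every model has direct access to real data.

**Techniques.** The optimality inequalities that begin the proof of Lemma C.1 are standard for information projections and regularized maximum entropy [10, 11]. The term *absolute stability* comes from control theory [12]. The separation argument for Thm. 3.8 follows the idea used to prove exactness of diagonal scalings in robust control [13]. Thm. 3.6 is in the spirit of Smale's result on competing species [14], with a different construction.

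The operator $R$ is the Friedkin–Johnsen equilibrium map [15]. The equivalence of items 2 and 3 in Thm. 4.2 is an instance of Blackwell's theorem [16]. For the two-model graph of Sec. 5, it is the extremal property of randomized response [17]. Our contribution there is the equivalence of this order with stability of retraining.

## C Proofs

We use the following consequence of Lyapunov's convexity theorem [18, Thm. 5.5].

**Splitting.** *Given finitely many integrable functions $g_l$, a measurable set $B$, and finitely many numbers $t_k\ge0$ with $\sum_kt_k\le1$, there are disjoint sets $B_k\subseteq B$ such that $\int_{B_k}g_l=t_k\int_Bg_l$ for all $k$ and $l$.*

### C.1 Proofs of Theorem 3.4 and Corollary 3.5

**Lemma C.1 (One retraining step).** *For a convex architecture, let $p=\Pi(q)$, $\bar p=\Pi(\bar q)$ and $u=\log(p/\bar p)$. Suppose that*
$$q-\bar q=\sum_ja_j(g_j-\bar g_j)+\xi,\qquad \bar p\ge\sum_ja_j\bar g_j,$$
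*where $a_j\ge0$ and $g_j,\bar g_j$ are probability densities. Then*
$$\mathrm{KL}(p\|\bar p)\le\sum_ja_j\,\mathrm{KL}(g_j\|\bar g_j)+\int\xi u .$$

*Proof.* Let $f$ and $\bar f$ be the maximizers. Compare $f$ with $f+t(\bar f-f)$ in (2), use convexity of $\Omega$, and let $t\downarrow0$. This gives
$$\int(q-p)(\bar f-f)\le\Omega(\bar f)-\Omega(f).$$
Add the same inequality with the roles exchanged. The bounded function $u$ differs from $f-\bar f$ by a constant, so
$$\int(p-\bar p)u\le\int(q-\bar q)u .$$
With $r=\bar p-\sum_ja_j\bar g_j\ge0$, this reads
$$\mathrm{KL}(p\|\bar p)=\int pu\le\int ru+\sum_ja_j\int g_ju+\int\xi u .$$
Applying $\log y\le y-1$ to $y=e^u$ and to $y=e^u\bar g_j/g_j$ gives
$$\int ru\le\int r(e^u-1),\qquad\int g_ju\le\mathrm{KL}(g_j\|\bar g_j)+\int\bar g_j(e^u-1).$$
The terms containing $e^u-1$ add up to $\int\bar p(e^u-1)=0$. ∎

Let $(p^t)$ and $(\tilde p^t)$ be trajectories, and suppose $p^{t+1}\ge Ap^t$. Apply the lemma to each model with $\xi=0$. We obtain
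$$\mathbf k(\tilde p^{t+1},p^{t+1})\le A\,\mathbf k(\tilde p^t,p^t). \tag{6}$$
Taking $p^t\equiv\bar p$ proves Thm. 3.4.

If all $\bar p_i$ are equal, then $A\bar p=S\bar p\le\bar p$. This proves Cor. 3.5(a).

For Cor. 3.5(b), take $\tilde p^t=p^{t+1}$ in (6). By Pinsker's inequality, $\|p_i^{t+1}-p_i^t\|_1$ decays geometrically, so $p^t$ converges geometrically. Applying (6) to any other trajectory shows that it has the same limit. ∎

### C.2 What a Rare Uncovered Event Can Contribute

Assume the hypotheses of Thm. 3.6. There is an index $i_0$ such that $E=\{(A\bar p)_{i_0}>\bar p_{i_0}\}$ has positive measure. Let $B\subseteq E$ have positive measure and put $b_i=\bar p_i(B)>0$. Then
$$\sum_ja_{i_0j}b_j>b_{i_0}. \tag{7}$$

For $y\in\mathbb R^N$, write $e^y$ for the coordinatewise exponential, $\psi(y)=e^y-\mathbf 1$, and $(y\circ\tau)_\sigma=y_{\tau(\sigma)}$. Let $\mathbf e_1,\dots,\mathbf e_N$ be the standard basis. For $v=(v_1,\dots,v_K)\in(\mathbb R^N)^K$, define
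$$\Gamma_i(v)=v_i\Big(\sum_ja_{ij}b_j\psi(v_j)-b_i\psi(v_i\circ\tau)\Big)^{\!\top}\in\mathbb R^{N\times N},\qquad\omega(v)=1+\sum_{i,\sigma}e^{v_{i\sigma}} .$$
In Appx. C.3, $v$ will be the value of all the features on a subset of $B$. Then $\Gamma(v)$ gives that subset's contribution to the likelihood equations, and $\omega(v)$ controls its probability.

**Lemma C.2 (Every contribution is attainable).** *For every $Y\in(\mathbb R^{N\times N})^K$, there is a finitely supported nonnegative measure $\mu$ on $(\mathbb R^N)^K$ with*
$$\int\Gamma\,d\mu=Y,\qquad\int\omega\,d\mu\le\tfrac12 .$$

*Proof.* The attainable $Y$ form a convex set. If this set is not the whole space, it lies in a closed half-space. Testing with the point mass of weight $1/(2\omega(v))$ at $v$, we get matrices $Q_1,\dots,Q_K$, not all zero, and a constant $C$ such that
$$F(v):=\sum_iv_i^\top Q_i\Big(\sum_ja_{ij}b_j\psi(v_j)-b_i\psi(v_i\circ\tau)\Big)\le C\,\omega(v)\quad\text{for all }v. \tag{8}$$
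We show that every $Q_i$ vanishes. In each test below, unspecified components of $v$ are zero.

*Step 1: the numbers $m_i=\mathbf 1^\top Q_i\mathbf 1$ vanish.* For $v_i=t_i\mathbf 1$,
$$F=\sum_im_it_i\Big(\sum_ja_{ij}b_j(e^{t_j}-1)-b_i(e^{t_i}-1)\Big).$$
Let a single $t_i$ tend to $-\infty$. Then $\omega$ is bounded and $F=m_it_i(1-a_{ii})b_i(1-e^{t_i})$. Hence $m_i\ge0$.

Next fix $t_j=-\ell$ for all $j\ne i_0$, and let $t_{i_0}\to-\infty$. The bracket with index $i_0$ tends to
$$(1-a_{i_0i_0})b_{i_0}-(1-e^{-\ell})\sum_{j\ne i_0}a_{i_0j}b_j .$$
By (7), this is negative for large $\ell$. The other summands and $\omega$ remain bounded. Thus (8) forces $m_{i_0}=0$.

Now suppose $m_j=0$ and $a_{ij}>0$ with $i\ne j$. Fix $t_i=\ell$, divide (8) by $e^{t_j}$, and let $t_j\to+\infty$. We get $m_i\ell\,a_{ij}b_j\le CN$ for every $\ell$, so $m_i=0$. By strong connectivity, all $m_i$ vanish.

*Step 2: $\mathbf 1^\top Q_i=0$ for all $i$.* Choose $j\ne i$ with $a_{ij}>0$. Take $v_i=-t\mathbf 1$ and $v_j=-\mathbf e_\sigma$, and let $t\to+\infty$. Since $m_i=0$,
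$$F=t\,a_{ij}b_j(1-e^{-1})\,\mathbf 1^\top Q_i\mathbf e_\sigma+O(1),$$
while $\omega$ is bounded. So every entry of $\mathbf 1^\top Q_i$ is nonpositive. These entries sum to $m_i=0$, so they all vanish.

*Step 3: $Q_i=0$ for all $i$.* With the same $j$, fix $v_i,y\in\mathbb R^N$ and take $v_j=t\mathbf 1+y$. By Step 2, $v_j^\top Q_j=y^\top Q_j$. Dividing (8) by $e^t$ and letting $t\to+\infty$ gives
$$a_{ij}b_j\,v_i^\top Q_ie^y+b_j\,y^\top Q_j\big(a_{jj}e^y-e^{y\circ\tau}\big)\le C\,\mathbf 1^\top e^y .$$
Since $v_i$ is arbitrary, $Q_ie^y=0$. The vectors $e^y$ span $\mathbb R^N$, so $Q_i=0$. This is a contradiction. ∎

### C.3 Proof of Theorem 3.6

Steps 1, 2 and 5 are common to both parts. The set $B$ and a constant $C_0$ are chosen first, as specified in Step 3 for part (a) and in Step 4 for part (b).

*Step 1: Features on $B$.* Let $\eta\in(0,1]$, and let $\mu$ be a finitely supported nonnegative measure with $\int\omega\,d\mu\le1$. By splitting, choose disjoint cells $B_v\subseteq B$, one for each atom $v$ of $\mu$, such that for all $j$
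$$\bar p_j(B_v)=\eta\,\mu(v)\,b_j,\qquad p_j^{\rm data}(B_v)=\eta\,\mu(v)\,p_j^{\rm data}(B).$$
Define $T_i:\mathcal X\to\mathbb R^N$ to be $v_i$ on $B_v$ and zero on the rest of $B$. We will give it bounded values on $B^c$ so that
$$\int\bar p_ie^{T_{i\sigma}}=1\quad\text{for all }i,\sigma. \tag{9}$$
Model $i$ has base density $\bar p_i$ and feature map $T_i$. The parameter $0$ gives $\bar p_i$, and the parameter $\mathbf e_\sigma$ gives $p_i^{(\sigma)}:=\bar p_ie^{T_{i\sigma}}$.

Let $\Delta_i$ be the matrix whose column $\sigma$ is
$$\int T_i\Big(\sum_ja_{ij}\big(p_j^{(\sigma)}-\bar p_j\big)-\big(p_i^{(\tau(\sigma))}-\bar p_i\big)\Big).$$
By (3), all the required transitions hold if
$$\int T_i\big(q_i(\bar p)-\bar p_i\big)=0\quad\text{for all }i, \tag{10}$$
$$\Delta=0. \tag{11}$$
Separating the integrals over $B$ and $B^c$ gives $\Delta=\eta\int\Gamma\,d\mu+\Psi$, where $\Psi$ is the contribution of $B^c$.

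*Step 2: A family of measures.* Choose a simplex $\Sigma\subset(\mathbb R^{N\times N})^K$ that contains the ball of radius $C_0+1$ about zero. Apply Lemma C.2 at its vertices and interpolate affinely. This gives measures $\mu_Y$, for $Y\in\Sigma$, supported on one finite set, with $\int\Gamma\,d\mu_Y=Y$ and $\int\omega\,d\mu_Y\le\frac12$.

For large $n$, let $\zeta_n$ have two atoms for each pair $(i,\sigma)$. At both of them, $v_j=0$ for all $j\ne i$.

- The first has $v_i=n\mathbf e_\sigma$ and weight $n^{-3/2}e^{-n}$.
- The second has $v_i=-n\mathbf e_\sigma$ and weight $n^{-3/2}$.

Call the corresponding cells *private*. Directly from the definitions,
$$\int\omega\,d\zeta_n=O(n^{-3/2}),\qquad\int\Gamma\,d\zeta_n=O(n^{-1/2}),\qquad\int\|v\|\,d\zeta_n=O(n^{-1/2}).$$
We take $\mu=\mu_Y+\zeta_n$. From now on, implied constants do not depend on $n$, $\eta$ or $Y$.

Suppose $\Psi$ is continuous in $Y$ and $\|\Psi\|\le\eta C_0$. For large $n$, the map
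$$Y\longmapsto-\int\Gamma\,d\zeta_n-\Psi(Y)/\eta$$
then sends $\Sigma$ continuously into itself. Brouwer's theorem gives a fixed point, and (11) holds there. It remains to arrange (9), (10) and these two properties of $\Psi$.

*Step 3: Features outside $B$, for part (a).* Put $\delta_i=q_i(\bar p)-\bar p_i$, which has integral zero. Take $C_0=1$. Choose $B$ so small that all $b_i<1$ and each nonzero $\delta_i$ takes both signs on $B^c$.

If $\delta_i\ne0$, then $\bar p_i$ and $\delta_i$ are linearly independent on $B^c$. So there is a bounded $g_i$ with $\int_{B^c}g_i\bar p_i=0$ and $\int_{B^c}g_i\delta_i=1$. On $B^c$, set $T_{i\sigma}=\gamma+\chi g_i$, where the constants $\gamma,\chi$ depend on $(i,\sigma)$. Conditions (9) and (10) become
$$\int_{B^c}\bar p_i\big(e^{\gamma+\chi g_i}-1\big)=-\eta b_i\int(e^{v_{i\sigma}}-1)\,d\mu,\qquad\int_{B^c}\delta_i(\gamma+\chi g_i)=-\eta\,\delta_i(B)\int v_{i\sigma}\,d\mu .$$
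The left sides vanish at $(\gamma,\chi)=(0,0)$, with Jacobian determinant $1-b_i\ne0$. The right sides are $O(\eta)$. For small $\eta$, the inverse function theorem gives a solution of size $O(\eta)$ that is continuous in $Y$. If $\delta_i=0$, set $\chi=0$ and solve only the first equation.

All features are now $O(\eta)$ on $B^c$. Hence $\Psi=O(\eta^2)$, and it is continuous in $Y$. Step 2 applies for small $\eta$.

*Step 4: Features outside $B$, for part (b).* Take $\eta=1$. Choose $B$ so small that all $b_i$ and all $P_i^{(\sigma)}(B)$ are at most $\varepsilon/8$. Truncating $\log(P_i^{(\sigma)}/\bar p_i)$ and adding a constant gives bounded functions $g_{i\sigma}$ with
$$\int_{B^c}\bar p_ie^{g_{i\sigma}}=1-b_i,\qquad\int_{B^c}\big|\bar p_ie^{g_{i\sigma}}-P_i^{(\sigma)}\big|\le\varepsilon/4 .$$
On $B^c$, set $T_{i\sigma}=g_{i\sigma}+\gamma_{i\sigma}$, where
$$e^{\gamma_{i\sigma}}=1-\frac{b_i}{1-b_i}\int(e^{v_{i\sigma}}-1)\,d\mu\ \in\Big[\frac67,\frac87\Big].$$
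Then (9) holds. The term $\Psi$ is a continuous function of $(\gamma_{i\sigma})$ alone. Let $C_0$ bound its norm on the displayed compact range. This constant does not depend on $\mu$, so it can be fixed before $\Sigma$ is chosen. Step 2 now gives (11).

Since $p_i^{(\sigma)}(B)\le2b_i$ and $(1-b_i)|e^{\gamma_{i\sigma}}-1|\le b_i$,
$$\big\|p_i^{(\sigma)}-P_i^{(\sigma)}\big\|_1\le\varepsilon/4+3b_i+\varepsilon/8\le\varepsilon .$$

For the modified real data, (10) says that $\int T_i\nu=z_i$ for all $i$, where
$$z_i=\frac1\varepsilon\Big(\frac1{1-s_i}\int T_i\big(\bar p_i-(A\bar p)_i\big)-(1-\varepsilon)\int T_i\,p_i^{\rm data}\Big)=O(1).$$
On the private cells, $(T_1,\dots,T_K)$ takes the values $\pm n$ times each standard basis vector of $\mathbb R^{KN}$. Their convex hull is the $\ell_1$ ball of radius $n$, which contains $(z_1,\dots,z_K)$ for large $n$. A mixture of densities supported on the private cells therefore provides $\nu$. This does not affect (9) or (11), which do not involve the real data.

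*Step 5: Attraction.* Let $p$ be any of $\bar p,p^{(1)},\dots,p^{(N)}$. The moments of the features under $p_j$ have the following contributions.

- Outside the private cells, the contributions to all first and second moments are $O(\eta)$.
- Each private cell has mass at most $\eta n^{-3/2}$, so it contributes $O(\eta n^{-1/2})$ to first moments.
- For $i\ne j$, the product $T_iT_j^\top$ vanishes on every private cell.
- The two private cells of $(j,\sigma)$ have total mass $\eta b_jn^{-3/2}(1+e^{-n})$. Indeed, multiplying $\bar p_j$ by $e^{T_{j\sigma'}}$ exchanges their masses if $\sigma'=\sigma$, and preserves them otherwise.

It follows that
$$\operatorname{Cov}_{p_j}(T_j)=\eta\big(b_j\sqrt n\,I+O(1)\big),\qquad\operatorname{Cov}_{p_j}(T_i,T_j)=O(\eta)\quad(i\ne j). \tag{12}$$
For large $n$ the feature covariances are nonsingular. Hence the architectures are log-linear and the $N+1$ profiles are distinct.

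Use the feature means as coordinates. By (3), the Jacobian of $\mathcal G$ at $p$ has blocks
$$a_{ij}\operatorname{Cov}_{p_j}(T_i,T_j)\operatorname{Cov}_{p_j}(T_j)^{-1}.$$
By (12), it equals $\operatorname{diag}(a_{ii}I)+O(n^{-1/2})$. For large $n$, its norm is below one at all $N+1$ profiles. Thus $\bar p$ and all the periodic orbits are locally asymptotically stable.

Finally, consider the matrix $\mathbf D=\operatorname{diag}(\beta_i)W$ of [4]. The Hessian of a log-linear log-density does not depend on $x$, so the distribution-shift constant in that paper is zero, and $\beta_i=s_iM_i/\alpha_i$. Here $M_i=\max_{j:w_{ij}>0}\|\operatorname{Cov}_{\bar p_j}(T_i,T_j)\|_2$, and $\alpha_i$ can be taken arbitrarily close to the least eigenvalue of $\operatorname{Cov}_{\bar p_i}(T_i)$. By (12), $\beta_i\le s_i+O(n^{-1/2})$. So $\rho(\mathbf D)\le\max_i\beta_i<1$ for large $n$. ∎

**Remark C.3 (Starting from real data).** If linear penalties $\Omega_i=\ell_i^\top\theta$ are allowed in part (b), then $p^{(1)}$ can also be made the fit to the real data alone. The fit to $q$ now has feature mean $\int T_iq-\ell_i$. Writing $y_i$ for the feature mean of the modified real data, we need
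$$y_i-\ell_i=\int T_ip_i^{(1)},\qquad(1-s_i)y_i-\ell_i=\int T_i\big(\bar p_i-(A\bar p)_i\big).$$
Since $s_i>0$, there is a solution of size $O(1)$, and $\nu$ realizes $y_i$ as in Step 4. All fits exist, because the required means have $\ell_1$ norm at most $s_in+O(1)<n$. The Jacobians are unchanged.

### C.4 Proof of Corollary 3.7

*Necessity.* Suppose the inequality fails at model $i$. Since $a_{ii}<1$, the strongly connected component of $i$ has at least two models. Give each model $j$ outside this component the zero-dimensional class $\{\bar p_j\}$. Apply the construction for Thm. 3.6(a) inside the component. Lemma C.2 uses only strong connectivity, $a_{jj}<1$ and (7), and the frozen parents enter only through the functions $\delta_i$. We obtain a second fixed point.

*Sufficiency.* Let $\mathcal K_i$ be the convex hull of the support of $T_i$. For $t\ge1$, the feature mean of model $i$ lies in
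$$(1-s_i)\int T_ip_i^{\rm data}+s_i\mathcal K_i .$$
This is a compact subset of the interior of $\mathcal K_i$. Hence $|\log(p_i^t/\bar p_i)|\le C$ uniformly in $i$ and $t\ge1$.

Write $\mathbf k^t=\mathbf k(p^t,\bar p)$. Apply Lemma C.1, placing the input from other components in $\xi$. This gives
$$k_i^{t+1}\le(A^\circ\mathbf k^t)_i+C\sum_j(a_{ij}-a_{ij}^\circ)\,\|p_j^t-\bar p_j\|_1 .$$
Proceed through the components in topological order. By induction and Pinsker's inequality, the last sum tends to zero. The row sums of $A^\circ$ are below one, so $k_i^t\to0$ on the current component as well. ∎

### C.5 Proofs of Theorem 3.8 and Corollary 3.9

In natural parameters, (3) gives
$$\mathbf J_{ij}=a_{ij}\operatorname{Cov}_{\bar p_i}(T_i)^{-1}\operatorname{Cov}_{\bar p_j}(T_i,T_j).$$

*Upper bound.* Let $(\theta_i)$ be a complex eigenvector with eigenvalue $z$. Put $v_i(x)=\theta_i^\top(T_i(x)-\mathbb E_{\bar p_i}T_i)$. Since $v_j$ has mean zero under $\bar p_j$, the eigenvalue equation implies
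$$z\int\bar p_i|v_i|^2=\sum_ja_{ij}\int\bar p_j\,\overline{v_i}\,v_j .$$
Take absolute values, multiply by $\pi_i$ and sum over $i$. Bound the integrand using the quotient in (5) at the vector $(|v_i(x)|)_i$. Taking the infimum over $\pi$ gives $|z|\le\varrho(\bar p)$.

*Lower bound.* Let $y$ be a positive Perron vector of $A$. Choosing $v_i=y_i/\bar p_i(x)$ in (5) shows that $\varrho(\bar p)\ge\rho(A)$, and irreducibility gives $\rho(A)>\max_ia_{ii}$. Fix $z$ with $\max_ia_{ii}<z<\varrho(\bar p)$. For a measurable set $B$ and $v\in\mathbb R^K$, define $G(B,v)\in\mathbb R^K$ by
$$G_i(B,v)=v_i\Big(\sum_ja_{ij}\bar p_j(B)v_j-z\,\bar p_i(B)v_i\Big).$$

We claim that these vectors generate $\mathbb R^K$ as a convex cone. Otherwise some $\pi\ne0$ satisfies $\pi^\top G(B,v)\le0$ for all $B$ and $v$. Taking $v$ to be a basis vector shows that $\pi\ge0$. If $\pi_i>0$, $a_{ij}>0$ and $\pi_j=0$, then taking $v_i=1$, $v_j\to\infty$ and all other entries zero gives a contradiction. So $\pi>0$ by strong connectivity. Since $B$ is arbitrary, the quotient in (5) is at most $z$ almost everywhere for all rational $v$, and hence for all $v$. This contradicts $z<\varrho(\bar p)$.

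In particular, $-G(\mathcal X,\mathbf 1)$ belongs to the cone. Absorbing coefficients into the vectors, we obtain
$$\sum_{k=0}^mG(B_k,v^k)=0,\qquad(B_0,v^0)=(\mathcal X,\mathbf 1).$$
Split each atom of the partition generated by the $B_k$ into $2m+2$ parts that have equal mass under every $\bar p_j$ and every $p_j^{\rm data}$. This yields pairwise disjoint sets $B_k^\pm\subseteq B_k$, each carrying the fraction $1/(2m+2)$ of the mass of $B_k$ under all these densities.

Let $T_i=\pm v_i^k$ on $B_k^\pm$, and let $T_i=0$ elsewhere. Each $T_i$ has positive variance because of the term $k=0$. It has mean zero under every $\bar p_j$ and $p_j^{\rm data}$, so $\bar p$ is a fixed point for the families with base densities $\bar p_i$ and features $T_i$. The displayed identity says that $\mathbf J\mathbf 1=z\mathbf 1$. Letting $z\uparrow\varrho(\bar p)$ proves Thm. 3.8. ∎

*Proof of Corollary 3.9.* Part (a) follows from $(A\bar p)_i\le s\kappa\bar p_i$.

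For (b), let $\pi$ be the stationary distribution of $W$. At each $x$, choose $c>0$ such that $\bar p_i(x)/c\in[\kappa^{-1/2},\kappa^{1/2}]$ for all $i$. Use
$$\bar p_j|v_iv_j|\le\tfrac12\big(c\,v_i^2+\bar p_j^2v_j^2/c\big),$$
together with $\sum_jw_{ij}=1$ and $\sum_i\pi_iw_{ij}=\pi_j$. The numerator in (5) is then at most
$$\frac s2\sum_i\pi_i\bar p_iv_i^2\Big(\frac c{\bar p_i}+\frac{\bar p_i}c\Big)\le s\,\frac{1+\kappa}{2\sqrt\kappa}\sum_i\pi_i\bar p_iv_i^2 .$$
Hence $\rho(\mathbf J)\le\varrho(\bar p)<1$. ∎

### C.6 Proofs of Theorem 4.2 and Corollary 4.3

Put $d=R^{-1}\bar p=(I-S)^{-1}(\bar p-A\bar p)$. Each $d_i$ has integral one, and $d\ge0$ exactly when $\bar p$ is covered. So items 1 and 2 are equivalent.

Under item 2, subadditivity and homogeneity give
$$\Phi(\bar p(x))\le\sum_kd_k(x)\,\Phi(R_{1k},\dots,R_{Kk}).$$
Integrating proves item 3.

Under item 3, take $\Phi(y)=\sum_i\big((Ay)_i-y_i\big)_+$. Since $(A-I)R=-(I-S)\le0$, its ceiling is zero. Thus $\Phi(\bar p(x))=0$ almost everywhere, which is item 1. The last assertion of the theorem is Thm. 3.3. ∎

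*Proof of Corollary 4.3.* (a) The optimal accuracy is $\mathcal D_\Phi(\bar p)$ for $\Phi(y)=K^{-1}\max_iy_i$. For $i\ne k$, the identity $R=AR+I-S$ gives $R_{ik}\le s_i\max_jR_{jk}$. So each column of $R$ has its maximum on the diagonal, and the ceiling is $\operatorname{tr}(R)/K$.

(b) Here $R$ is symmetric, fixes $\mathbf 1$, and has norm $(1+\lambda\mu_2)^{-1}$ on $\mathbf 1^\perp$. Since $\bar p=Rd$, the average of the $d_i$ is $\bar p_{\rm avg}$. The left side of the claimed inequality is therefore at most
$$\frac1{(1+\lambda\mu_2)^2}\cdot\frac1K\sum_i\big\|\mathbb E_{d_i}\phi-\mathbb E_{\bar p_{\rm avg}}\phi\big\|^2 .$$
Jensen's inequality for each $d_i$ completes the proof. ∎
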